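# The Number of Views Needed to Recover a Piecewise Smooth Object in Diffraction Tomography

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine, up to logarithmic factors, how many incident waves are needed to recover a piecewise smooth object from Born data limited to the frequency band of its pixels. The object lives on a lattice of side $n$ in dimension $d$, and its piecewise Gaussian (weak-membrane) energy is at most the cost of $s$ edge elements. At wavenumber $\kappa$, the answer is $\min\{(\kappa s)^{1/d},s^{1/(d-1)}\}$, provided that this number is at most $n$ and that the noise level, the dynamic range and the number of data lie in polynomial ranges. At a fixed wavenumber, this is $s^{1/2}$ views for images and $s^{1/3}$ for volumes.**

The upper bound holds with high probability for each fixed object, with random views and a polynomial-time algorithm. It rests on a backpropagation formula which exploits the crossings of the views in the Fourier domain. The lower bound holds for every nonadaptive choice of views and every estimator. In the plane, equispaced views are almost quadratically worse than random ones.

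For piecewise constant objects and polynomially small noise, total variation minimization attains the same rate. So does graduated nonconvexity (GNC): with a sufficiently stiff membrane and suitable parameters, it returns exactly the true edges.

***Index Terms*—Compressed sensing, diffraction tomography, discontinuity recovery, GNC, sample complexity, U-statistics.**

## I. Introduction

### A. Background

DIFFRACTION tomography probes an object $x$ with plane waves. Under the Born approximation, each incident direction, or *view*, provides the Fourier transform of $x$ on part of a sphere through the origin [17]. The data read

$$y=\mathcal Ax+\nu, \tag{1}$$

where $\nu$ is noise. Recording many values in one view is cheap, but each new view takes a new exposure. An object with $n^d$ pixels yields about $n^{d-1}$ independent values per view, so order $n$ views are needed in the absence of prior information.

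Nikolova, Idier, and Mohammad-Djafari [19] obtained sharp reconstructions from twelve views. They used a *piecewise Gaussian* (PG) prior and extended the GNC algorithm of Blake and Zisserman [4] to singular operators. Their evidence of recovery was numerical, and it raises two questions.

(Q1) How many views are necessary and sufficient for an object of given PG energy?

(Q2) Can GNC find the edges from that many views?

Compressed sensing shows that about $s$ independent Fourier samples determine an object with $s$ jumps [6], [7]. Such samples can be realized in inverse scattering by changing the incident wave for each of them [10]. For complete views, Alberti *et al.* [2] prove that about $s$ random angles of the planar Radon transform suffice for all objects that are $s$-sparse in a wavelet basis. Theories of block sampling [1], [3], [5] give support-dependent coherence bounds. They treat the blocks as independent summands, and overlap between blocks enters only through a normalization.

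The closest result is due to Hügel, Rauhut, and Strohmer [15]. Using decoupled U-statistics, they recover $s$ point targets with about $\sqrt s$ random antennas. Their targets lie in one plane parallel to the array, and their argument requires the responses of the target positions to be orthogonal over the aperture. This cannot hold in tomography, where there are $n^d$ positions and one view has only about $n^{d-1}$ degrees of freedom. We know of no earlier sharp count of views for diffraction tomography, or for straight rays in three dimensions.

### B. Content of the Paper

Up to logarithmic factors, and in the range specified in Remark 3, the answer to (Q1) is

$$V(s)=\min\{(\kappa s)^{1/d},\ s^{1/(d-1)}\}. \tag{2}$$

Here $\kappa$ is the wavenumber in pixel units, and $\kappa=\infty$ corresponds to straight rays.

| | Diffraction, $\kappa$ fixed | Straight rays |
|---|---|---|
| $d=2$ | $s^{1/2}$ | $s$ |
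| $d=3$ | $s^{1/3}$ | $s^{1/2}$ |

The model is given in Section II. Section III contains the main idea. Ordinary backpropagation averages $m$ random views and has error of order $m^{-1/2}$. However, $d$ spheres through the origin cross at a second point, and inclusion–exclusion over these crossings reduces the error to order $m^{-d/2}$. Section IV derives the upper bound from this fact. Section V gives the lower bound and treats equispaced views. Section VI answers (Q2) for piecewise constant objects at low noise. Concluding remarks follow, and the longer proofs are in the Appendix.

## II. Prior and Observation Model

### A. Piecewise Gaussian Energy

Let $d\ge2$, $\mathcal S=\{1,\dots,n\}^d$ and $M=n^d$. An object $x\in\mathbb R^{\mathcal S}$ is a contrast relative to a known background, so it is extended by zero. A clique is a pair $e=(j,p)$ such that $p$ or $p+\mathbf e_j$ lies in $\mathcal S$. The set $\mathcal C$ of cliques has at most $2dM$ elements. The *transitions* $t=\mathcal Dx$ are $t_j(p)=x(p+\mathbf e_j)-x(p)$. The PG energy and its edge threshold are

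$$\Phi(x)=\sum_{e\in\mathcal C}\min\{\lambda^2t_e^2,\alpha\},\qquad T=\sqrt\alpha/\lambda .$$

Throughout, $s$ is an integer with $1\le s\le|\mathcal C|$. The bound $\Phi(x)\le\alpha s$ allows both edges and smooth variations, and puts no constraint on the shape of the edges.

We write $\|\cdot\|$ for the Euclidean norm and $\operatorname{rms}X=(\mathrm E|X|^2)^{1/2}$. Unless stated otherwise, constants $C,C_0,\dots$ depend only on $d$, and $C$ may change from line to line. We assume $n\ge C$.

### B. Views

Put $\hat x(\xi)=\sum_px(p)e^{-i\xi\cdot p}$, so that $\hat t_j(\xi)=(e^{i\xi_j}-1)\hat x(\xi)$. Let $\mathbb K=[-\pi,\pi]^d$ and $\rho_*=\pi\sqrt d$. We assume $\rho_*\le\kappa\le\infty$, so that the wavelength resolves the pixels. The view in the unit direction $\omega$ is

$$\Sigma_\omega=\Big\{\xi\in[-4,4]^d:\ \omega\cdot\xi+\frac{|\xi|^2}{2\kappa}=0\Big\}. \tag{3}$$

All these frequencies correspond to transmitted waves. The box is the Nyquist cube $\mathbb K$ with a small margin. We discard frequencies outside it because they depend on the structure of the object inside each pixel.

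Each entry of $\mathcal Ax$ is a value $\hat x(\xi)$ on one of the views. Except in Section VI, the entries of $\nu$ are independent circular complex Gaussian variables of variance $\sigma^2$. *Random views* have independent directions, uniform on the unit sphere.

## III. Blending of Views

### A. Crossing Rules

*Definition 1—Crossing Rule:* Let $Z=(\omega_1,\dots,\omega_k,\upsilon)$ consist of $k$ random directions and an independent auxiliary variable. A *crossing rule* of order $k$ and constant $\beta$ is a frequency $\xi(Z)\in\mathbb K\cap\Sigma_{\omega_1}\cap\dots\cap\Sigma_{\omega_k}$, with a weight $W(Z)$, such that for all bounded measurable $f$,

$$\mathrm E[Wf(\xi)]=(2\pi)^{-d}\int_{\mathbb K}f,\qquad 0\le W\le\beta\,(|\xi|/\rho_*)^{d-1}. \tag{4}$$

*Lemma 1—Existence:* There is a rule of order $d-1$ with $\beta\le C$. If $\kappa<\infty$, there is a rule of order $d$ with $\beta\le C\kappa$.

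*Proof:* It suffices to construct, on some event, a common solution $\xi$ of the equations in (3) whose density $\varrho$ on $\mathbb K$ is at least $|\xi|^{1-d}/C$, respectively $|\xi|^{1-d}/(C\kappa)$. We then take $W=(2\pi)^{-d}/\varrho(\xi)$. Outside the event, or if $\xi\notin\mathbb K$, we reset $\xi=0$ and $W=0$.

For order $d$, let $\{v:v\cdot w=h\}$ be the hyperplane through $\omega_1,\dots,\omega_d$, where $|w|=1$ and $0\le h<1$. Then $\xi=-2\kappa hw$ is a common solution. By Miles' formula [18], $w$ is uniform and $h$ is independent of it, with density proportional to $(1-h^2)^{(d^2-2d-1)/2}$. Since $h\le1/2$ on $\mathbb K$, the bound follows.

For order $d-1$, consider the event that the directions are linearly independent and that the point $z$ of their affine hull nearest to the origin satisfies $|z|>1/2$. This event is rotation invariant and has positive probability. Draw $\rho$ uniformly in $[0,\rho_*]$, and a unit normal $w$ to the directions with a random sign. With $h=\rho/(2\kappa)\le1/2$, set

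$$\xi=\rho\Big(-hz/|z|^2+\sqrt{1-h^2/|z|^2}\;w\Big).$$

Since $\omega_a\cdot z=|z|^2$, we have $|\xi|=\rho$ and $\omega_a\cdot\xi=-\rho^2/(2\kappa)$. By rotation invariance, the density is a constant multiple of $|\xi|^{1-d}$ on $|\xi|\le\rho_*$. △

Thus, for each $s$, one of the two rules satisfies $(\beta s)^{1/k}\le CV(s)$.

### B. The Blended Average

A *batch of size $b$* consists of $kb$ random views $\omega_{a,i}$, with $1\le a\le k$ and $1\le i\le b$. For each $\mathbf i\in\{1,\dots,b\}^k$ and each nonempty $J\subseteq\{1,\dots,k\}$, form a copy $Z_{\mathbf i,J}$ of $Z$ as follows. Its $a$th direction is $\omega_{a,i_a}$ when $a\in J$. Its other directions and its auxiliary variable are drawn afresh. Define

$$\mathcal B[F]=b^{-k}\sum_{\mathbf i}\sum_{J\ne\emptyset}(-1)^{|J|+1}F(Z_{\mathbf i,J}). \tag{5}$$

The fresh directions are never illuminated. Because $J$ is nonempty, *every frequency $\xi(Z_{\mathbf i,J})$ lies on one of the $kb$ actual views*.

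For $k=2$, formula (5) adds the averages along two families of views and subtracts the average over their crossings. It is a randomized form of Gordon's blending [11]. Its analysis uses the decomposition of Hoeffding [14] and standard symmetrization [9].

*Theorem 1—Blending Error:* Let $(F_p)_{p\in P}$ be finitely many complex functions of $Z$ with $|F_p|\le\bar F$. Put $\Lambda=1+\log|P|$. For $k\le d$,

$$\operatorname{rms}\max_p\big|\mathcal B[F_p]-\mathrm EF_p\big|\le C(\Lambda/b)^{k/2}\operatorname{rms}\bar F .$$

*Proof:* Let $\epsilon_{a,i}$ be independent random signs, and let $A_{p,\mathbf i}$ be numbers with $|A_{p,\mathbf i}|\le G_{\mathbf i}$. Apply the Khintchine and Minkowski inequalities $k$ times with exponent $2\Lambda$. Since $|P|^{1/(2\Lambda)}\le2$, we get

$$\operatorname{rms}\max_p\Big|\sum_{\mathbf i}\epsilon_{1,i_1}\cdots\epsilon_{k,i_k}A_{p,\mathbf i}\Big|\le2(2\Lambda)^{k/2}\Big(\sum_{\mathbf i}G_{\mathbf i}^2\Big)^{1/2}. \tag{6}$$

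Given the actual views, the terms of (5) are independent. Symmetrization and the first-order case of (6) give

$$\operatorname{rms}\max_p\big|\mathcal B[F_p]-\mathrm E(\mathcal B[F_p]\mid\text{views})\big|\le C\Lambda^{1/2}b^{-k/2}\operatorname{rms}\bar F .$$

Next let $f_p$ and $\bar f$ be the averages of $F_p$ and $\bar F$ over $\upsilon$. Let $\mu$ be the uniform law on the sphere, and $\mu_a$ the empirical law of $(\omega_{a,i})_i$. Expanding the product shows that

$$\mathrm EF_p-\mathrm E(\mathcal B[F_p]\mid\text{views})=\int f_p\,d\big[(\mu-\mu_1)\otimes\dots\otimes(\mu-\mu_k)\big].$$

Replace $\mu$ in the $a$th factor by the empirical law of independent copies $\omega'_{a,i}$. By Jensen's inequality, the rms of the maximum over $p$ can only increase. The right side becomes $b^{-k}\sum_{\mathbf i}A_{p,\mathbf i}$, where $A_{p,\mathbf i}$ is the alternating sum of $f_p$ over the $2^k$ points of $\prod_a\{\omega_{a,i_a},\omega'_{a,i_a}\}$.

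Exchanging $\omega_{a,i}$ with $\omega'_{a,i}$ preserves the joint law and reverses the sign of the terms with $i_a=i$. We may therefore insert the signs of (6). Take for $G_{\mathbf i}$ the sum of $\bar f$ over the same $2^k$ points. Then $\operatorname{rms}G_{\mathbf i}\le2^k\operatorname{rms}\bar F$, and (6), applied conditionally, completes the proof. △

### C. Blended Backpropagation

For $g\in\mathbb R^{\mathcal C}$, define

$$(Qg)_j(p)=\operatorname{Re}\mathcal B\big[W\hat g_j(\xi)e^{i\xi\cdot p}\big].$$

Let $\tilde Qg$ be the same expression with $(e^{i\xi_j}-1)\nu$ added to $\hat g_j(\xi)$, where $\nu$ is the noise on the datum at $\xi$. Then $\tilde Q\mathcal Dx$ is computable from $y$. For an object $u$, put likewise

$$(\tilde Pu)(p)=\operatorname{Re}\mathcal B\big[W(\hat u(\xi)+\nu)e^{i\xi\cdot p}\big].$$

Let $L=1+\log|\mathcal C|$. Put $n_d=\sqrt n$ if $d=2$, and $n_d=1$ otherwise.

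*Lemma 2—One Batch:* Set $\varepsilon_b=C_0(\beta/b^k)^{1/2}$, with $C_0$ large enough. For fixed $g$, $u$ and $e$,

$$\operatorname{rms}(Qg-g)_e\le\varepsilon_b\|g\|, \tag{7}$$

$$\operatorname{rms}\|\tilde Qg-g\|_\infty\le\varepsilon_bL^{k/2}(\|g\|+\sigma), \tag{8}$$

$$\operatorname{rms}\|\tilde Pu-u\|_\infty\le\varepsilon_bL^{k/2}(n_d\|\mathcal Du\|+\sigma). \tag{9}$$

Moreover, let $\mathcal A_0$ sample all the frequencies of the batch. There is a random $\Gamma(g)$ such that

$$|\langle Qg,\mathcal Du\rangle|\le\Gamma(g)\|\mathcal A_0u\|\ \text{ for all }u,\qquad\operatorname{rms}\Gamma(g)\le\varepsilon_b\|g\|. \tag{10}$$

*Proof:* Include the noise in $\upsilon$. By (4) and Fourier inversion, the functions being blended have means $g_j(p)$ and $u(p)$. By Parseval's identity, $\mathrm E[W^2\sum_j|\hat g_j|^2]\le\beta\|g\|^2$. Also $\mathrm EW^2\le\beta$. Theorem 1 gives (7) and (8).

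On $\mathbb K$ we have $|\xi|^2/\rho_*^2\le\sum_j|e^{i\xi_j}-1|^2$. Hence $\mathrm E[W^2|\hat u|^2]\le\beta\|\mathcal Du\|^2$ when $d\ge3$. When $d=2$, the Cauchy–Schwarz and Poincaré inequalities give the bound $\beta\|u\|\|\mathcal Du\|\le\beta n\|\mathcal Du\|^2$. This proves (9).

Finally, $\langle Qg,\mathcal Du\rangle=\operatorname{Re}\mathcal B\big[W\sum_j\hat g_j\,\overline{(e^{i\xi_j}-1)\hat u}\big]$. The Cauchy–Schwarz inequality gives (10), with $\Gamma(g)^2=4d\,b^{-2k}\sum_{\mathbf i,J}W^2\sum_j|\hat g_j|^2$. △

## IV. Reconstruction of Piecewise Smooth Objects

We combine blending with iterative thresholding, in the manner of sparse recovery algorithms [8], [16]. Take $K+1$ independent batches and put $t^0=0$. For $l=1,\dots,K+1$, compute

$$v^l=t^{l-1}+\tilde Q_l\mathcal Dx-Q_lt^{l-1},$$

and obtain $t^l$ by keeping the $s$ entries of $v^l$ of largest modulus. Let $x'$ minimize $\|\mathcal Dx'-t^K\|$. The outputs are

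$$\check t=v^{K+1},\qquad\check x=x'+\tilde P_{K+1}(x-x').$$

Both are computable from the data, and all views and frequencies are chosen in advance.

*Theorem 2—Sufficient Number of Views:* Let $0<\theta\le1$. There is a choice of rule and batch size for which the algorithm uses at most

$$C(K+1)\,V(s/\theta^2)\log M$$

random views, takes a number of operations polynomial in $M$, $K$ and $1/\theta$, and has the following property. Suppose $\sigma\le T\sqrt s$. For each fixed $x$ with $\Phi(x)\le\alpha s$ and $\|\mathcal Dx\|\le2^KT\sqrt s$, with probability at least $3/4$,

$$\|\check t-\mathcal Dx\|_\infty\le\theta T\qquad\text{and}\qquad\|\check x-x\|_\infty\le n_d\,\theta T .$$

*Proof:* By Lemma 1, we can achieve $\varepsilon:=\varepsilon_bL^{k/2}\le\theta/(15\sqrt s)$ with $b\le CV(s/\theta^2)\log M$. A batch uses fewer than $(2b)^k$ data, which gives the operation count.

Let $t=\mathcal Dx$, and let $S$ index its $s$ largest entries. The energy bound implies that $S$ contains every $e$ with $|t_e|\ge T$, and that $\|t_{S^c}\|\le T\sqrt s$. Put $\Delta=\|v^l-t\|_\infty$, and let $S'$ be the set retained at step $l$. Since $\|v^l_{S\setminus S'}\|\le\|v^l_{S'\setminus S}\|$, we have $\|t_{S\setminus S'}\|\le\|t_{S'\setminus S}\|+2\sqrt s\Delta$. Consequently,

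$$\|t-t^l\|\le\|t_{S'^c}\|+\sqrt s\Delta\le\|t_{S^c}\|+3\sqrt s\Delta .$$

Apply (8) to $g=t-t^{l-1}$, conditionally on the earlier batches. The errors $E_l=\operatorname{rms}\|t-t^l\|$ then satisfy

$$E_l\le T\sqrt s+(E_{l-1}+\sigma)/2,$$

so $E_K\le4T\sqrt s$. Orthogonal projection onto the range of $\mathcal D$ gives $\|\mathcal D(x-x')\|\le\|t-t^K\|$.

By (8) and (9) for the last batch, the two final errors have rms at most $\theta T/3$ and $n_d\theta T/3$. By Chebyshev's inequality, each conclusion fails with probability at most $1/9$. △

*Remark 1—Line Process:* Thresholding $\check t$ at $T$ correctly classifies every transition whose modulus differs from $T$ by more than $\theta T$. The entrywise median of $r$ independent runs reduces the failure probability to $e^{-r/8}$.

*Remark 2—Smooth Regions:* Suppose that $O(n^{d-1})$ transitions are $O(1)$ and the others are $O(1/n)$, as for a sampled piecewise smooth function. Take $T=n^{-1/2}$ and $s$ of order $n^{d-1}$, with $\sigma\le T\sqrt s$. For fixed $\kappa$ and $\theta$, every pixel is recovered to within $\theta$ from $O(n^{1/2}\log^2n)$ views if $d=2$, and from $O(n^{2/3}\log^2n)$ views if $d=3$.

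## V. Lower Bounds

### A. Arbitrary Views

*Theorem 3—Necessary Number of Views:* Let $\sigma>0$ and $\ell=1+\log[sN(1+T/\sigma)]$. Suppose

$$\ell\le m\le C^{-1}\min\{n,\ (\kappa s)^{1/d},\ (s/\ell)^{1/(d-1)}\}. \tag{11}$$

Choose at most $m$ views and $N$ frequencies on them, according to any law that does not depend on the object. For every estimator $\check t$, there is a fixed object $x$ with at most $s$ nonzero transitions and $\|\mathcal Dx\|\le1000\,Ts$, such that

$$\Pr\{\|\check t-\mathcal Dx\|_\infty\ge T\}>2/5 .$$

*Remark 3—Sharpness:* These objects satisfy $\Phi(x)\le\alpha s$. Theorem 2, with $\theta=1/2$ and $K=O(\log M)$, recovers each of them from $CV(s)\log^2M$ views. Hence (2) is the optimal number of views, up to powers of $\log M$, whenever $V(s)\le n$, $\sigma\le T\sqrt s$, and $N$, $T/\sigma$ and $\|\mathcal Dx\|/T$ are polynomially bounded in $M$. The lower bound uses the band limit in (3).

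### B. Equispaced Views

The usual acquisition geometry does not attain this rate.

*Proposition 1—Invisible Objects:* Let $d=2$ and $\kappa<\infty$, and let $0<\epsilon\le1$ and $r>0$. There is $C=C(\kappa,\epsilon,r)$ with the following property. For any $m\ge C$ equispaced directions on the circle and any $n\ge Cm$, some object $x$ has at most $Cm^{1+\epsilon}$ nonzero transitions, satisfies $\|\mathcal Dx\|_\infty=1$, and has $|\hat x|\le Cm^{-r}$ on all $m$ views.

Thus $m$ equispaced views fail at about $m$ edge elements, whereas $m$ random views handle nearly $m^2$.

## VI. Total Variation and GNC with a Standard Detector

In this section blending is only a tool in the proofs. Each view is read by a *standard detector*: it records every $\xi\in\Sigma_\omega$ whose projection on $\omega^\perp$ lies on a cubic grid of step $1/(C_1n)$, where $C_1$ is a large constant.

Fix an object $x^\circ$ whose transitions $t^\circ$ have support $S$, with $1\le|S|\le s$. The data are $y=\mathcal Ax^\circ+\nu$, where $\nu$ is arbitrary and $\|\nu\|\le\eta$.

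### A. A Recovery Inequality

For $\theta\ge0$, define $v^\theta_e=\operatorname{sign}(t_e^\circ)\,\mathbb 1(|t^\circ_e|>\theta)$.

*Proposition 2—Control of the Edges:* Take

$$m\ge C\,V\big(s(1+\log s)^2\big)\log M$$

random views, and put $\gamma=s(\log M)^C$. With probability at least $3/4$, every object $u$, with $g=\mathcal Du$, satisfies

$$\max\Big\{\|g_S\|,\ \max_\theta|\langle v^\theta,g\rangle|\Big\}\le\frac{\gamma\|\mathcal Au\|+\|g_{S^c}\|_1}{200}. \tag{12}$$

Adding views preserves (12). With $r$ times as many views, it therefore holds with probability at least $1-4^{-r}$.

### B. The Doubly Relaxed GNC

Following [4] and [19], put $r_c=T(1+2\lambda^2/c)^{1/2}$ and $q_c=T^2/r_c$. Let $\phi_c$ be the even function with $\phi_c(0)=0$ and

$$\phi_c'(t)=\min\{2\lambda^2t,\ c(r_c-t)_+\},\qquad t\ge0. \tag{13}$$

It equals $\lambda^2t^2$ on $[0,q_c]$, is concave on $[q_c,r_c]$, and equals $\alpha$ beyond $r_c$. The relaxed energies of [19] are

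$$\mathcal E_{a,c}(x)=\|\mathcal Ax-y\|^2+\sum_e[\phi_c(t_e)+at_e^2].$$

We allow any schedule $(a_i,c_i)_{i\ge0}$ such that:

- $a_0\ge c_0/2$, so that the first energy is convex;
- $0\le a_i\le c_0$, and $a_i=0$ once $c_i>c_0$;
- $c_i\le c_{i+1}\le2c_i$, and $c_i\to\infty$.

The first solution $x^{(0)}$ minimizes $\mathcal E_{a_0,c_0}$. For $i\ge1$, $x^{(i)}$ is any stationary point of $\mathcal E_{a_i,c_i}$ reached from $x^{(i-1)}$ along a continuous path on which this energy does not exceed its starting value.

*Theorem 4—Recovery by Descent:* Suppose that (12) holds.

1) Every minimizer $\check x$ of $\|\mathcal Dx\|_1$ subject to $\|\mathcal Ax-y\|\le\eta$ satisfies $\|\mathcal D(\check x-x^\circ)\|\le\gamma\eta$.

2) Suppose also that $0<h\le|t^\circ_e|\le r_{c_0}$ on $S$, and that

$$\delta:=\frac{\eta^2}{\alpha}+\frac{\gamma^2\alpha+|\mathcal C|T^2}{h^2}\le\frac{h}{20000\,r_{c_0}}. \tag{14}$$

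Then, as soon as $c_i\ge\lambda^2$, the transitions of $x^{(i)}$ have modulus at least $r_{c_i}$ on $S$ and less than $q_{c_i}$ off $S$. So $x^{(i)}$ is classified in the sense of [19], and its edge set is exactly $S$. Moreover, $\|\mathcal D(x^{(i)}-x^\circ)\|\le15\,\delta h$.

*Remark 4—Parameters:* Suppose the jump heights lie in $[h,H]$. Take $\alpha=h^3/(C\gamma^2H)$, then $\lambda$ so large that $|\mathcal C|T^2\le h^3/(CH)$, and then $c_0$ such that $r_{c_0}=H$. For $C$ large, (14) holds whenever $\eta\le h^2/(C\gamma H)$.

## VII. Concluding Remarks

The number of views needed in Born tomography is governed by the PG energy and by the number of views that can cross at one frequency. Spheres cross $d$ at a time and central planes only $d-1$ at a time, which accounts for the two exponents in (2).

Three limitations should be noted. The guarantees hold for each fixed object, and we do not know whether one set of that many views serves all objects at once. The GNC result requires a piecewise constant object and low noise. Finally, it shows that GNC finds the true edges, but not that it finds the global minimum of the posterior energy.

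## Appendix

*Proof of Theorem 3—Necessary Number of Views:* We construct a space of sparse objects that depends only on the law of the views and usually contains a nearly invisible direction. Put

$$\delta=\max\{1/\kappa,\ell/m\}\le1,\qquad\bar m=\lceil C_2\delta m\rceil,\qquad J=C_3\bar m .$$

The integer $C_3$ is chosen first, then $C_2$, and then the constant in (11). Note that $\bar m\ge C_2\ell$.

*A rarely visited box.* Given an orthonormal basis $f_1,\dots,f_d$, set $\zeta_1=2(\xi\cdot f_1-1)$ and $\zeta_a=2\sqrt d\,\xi\cdot f_a/\delta$ for $a\ge2$. Let $B=\{\xi:\|\zeta\|_\infty\le1\}$. On $B$ we have $\xi\cdot f_1\ge1/2$ and $|\xi|<2$, and the component of $\xi$ orthogonal to $f_1$ has norm at most $\delta/2$.

Call a view *active* if it meets $B\cup(-B)$. By (3), an active view satisfies $|\omega\cdot f_1|\le\delta+4/\kappa\le5\delta$. For uniformly random $f_1$, this has probability at most $C\delta$. By Fubini's theorem and Markov's inequality, we can fix the basis so that, with probability at least $0.9$, at most $\bar m$ views are active.

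*The space.* For a real polynomial $P$ of degree at most $4\bar m$, let

$$U_P(\xi)=P(\xi)\prod_a(\sin\zeta_a/\zeta_a)^J .$$

Its inverse Fourier transform $u_P$ is continuous and supported in the box $|p\cdot f_1|\le2J$, $|p\cdot f_a|\le2\sqrt dJ/\delta$. This box has diameter at most $Cm$ and contains at most $CJ^d\delta^{1-d}\le C\delta m^d$ lattice points.

Let $p_0$ be a central pixel and put $x_P(p)=2\operatorname{Re}u_P(p-p_0)$. By (11), these objects are supported in a common set of at most $s/(2d)$ pixels of $\mathcal S$. They form a space $\mathcal V$ of dimension at most $s$, and each has at most $s$ nonzero transitions.

*Localization.* Normalize a nonzero $P$ so that its maximum modulus on $\|\zeta\|_\infty\le1/(2\sqrt d)$ is $0.95^{-J}$. On that set, $\prod_a\sin\zeta_a/\zeta_a\ge1-1/24$, so $\max_B|U_P|\ge1$.

For $R=\|\zeta\|_\infty\ge1$, Chebyshev's growth bound along a line gives $|P|\le0.95^{-J}(4\sqrt dR)^{4\bar m}$. Also $|\sin R|/R\le0.85R^{-1/4}$. For $C_3$ large, it follows that $|U_P|\le e^{-\bar m}R^{-d-1}$ outside $B$.

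We have $R\ge|\xi-f_1|$, and the translates of $\pm B$ by nonzero elements of $2\pi\mathbb Z^d$ miss $[-4,4]^d$. Poisson summation therefore gives, on $[-4,4]^d$,

$$e^{i\xi\cdot p_0}\hat x_P(\xi)=(U_P\mathbb 1_B)(\xi)+(U_P\mathbb 1_B)(-\xi)+O(e^{-\bar m}). \tag{15}$$

In particular, $\max_B|\hat x_P|\ge1/2$. Since $1/2\le|\xi|<2$ on $B$, we obtain $\|\mathcal Dx_P\|_1\ge1/C$, and hence $\|\mathcal Dx_P\|\ge1/(C\sqrt s)$.

When at most $\bar m$ views are active, take $P$ proportional to

$$\prod_{\omega\text{ active}}\big[(\omega\cdot\xi)^2-|\xi|^4/(4\kappa^2)\big].$$

The two main terms of (15) then vanish on every view. Rescaling gives $v\in\mathcal V$ with

$$\|\mathcal Dv\|=1,\qquad\|\mathcal Dv\|_\infty\ge s^{-1/2},\qquad\|\mathcal Av\|\le C\sqrt{sN}\,e^{-\bar m}.$$

*Testing.* Give $\mathcal V$ the Euclidean norm $\|\mathcal D\cdot\|$. Let $G$ be a standard Gaussian vector in $\mathcal V$, independent of the experiment. Condition on views and frequencies for which $v$ exists, and let $G_v$ be the coordinate of $G$ along $v$. The objects

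$$X=100T\sqrt s\,G,\qquad X'=100T\sqrt s\,(G-2G_vv)$$

have the same law. The event $\{\|\mathcal DG\|\le10\sqrt s,\ |G_v|\ge0.01\}$ is invariant under this reflection and has probability at least $0.98$. On it, $\|\mathcal DX\|\le1000\,Ts$ and, for $C_2$ large,

$$\|\mathcal D(X-X')\|_\infty\ge2T,\qquad\|\mathcal A(X-X')\|\le CTs^{3/2}N^{1/2}e^{-\bar m}\le\sigma/100 .$$

The two data laws are thus within $0.01$ in total variation. No estimate is at distance less than $T$ from both $\mathcal DX$ and $\mathcal DX'$, so the two failure probabilities sum to at least $0.99$.

The probability that $X$ is admissible and the estimator fails is therefore at least $0.9\times0.98\times0.495>2/5$. Since $X$ is independent of the experiment, some fixed admissible object has failure probability above $2/5$. △

*Proof of Proposition 1—Invisible Objects:* Let $\varphi$ be the polar angle of $\xi$, measured from one of the directions, and put $\psi=\arccos(-|\xi|/2\kappa)$. On the $j$th view, $\varphi\equiv2\pi j/m\pm\psi$. Hence the even function

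$$\Pi(\xi)=\cos2m\psi-\cos2m\varphi$$

vanishes on all views.

Fix a unit vector $\xi_0$ and a smooth radial function $\chi$, supported in the unit disc and equal to one near the origin. Put

$$U(\xi)=\Pi(\xi)\big[\chi(\sqrt m(\xi-\xi_0))+\chi(\sqrt m(\xi+\xi_0))\big].$$

This function is real, even and supported in $|\xi|<2$. Its periodization coincides with $U$ on $[-4,4]^2$ and is the transform of a real sequence $u$ on $\mathbb Z^2$.

The function $U$ is a sum of eight cutoffs multiplied by phases $e^{im\Theta(\xi)}$, with $\Theta$ smooth. By Taylor's formula, each term is a linear phase times a function of $\sqrt m(\xi\mp\xi_0)$ whose derivatives are bounded uniformly in $m$. Integration by parts gives, for every $A$,

$$|u(p)|\le C_A\sum_{l=1}^8\big(1+|p-p_l|/\sqrt m\big)^{-A},\qquad|p_l|\le Cm .$$

Restrict $u$ to the discs of radius $m^{(1+\epsilon)/2}$ about the $p_l$, and call the result $u'$. For $A$ large, $|\hat u'-U|\le Cm^{-r-2}$ on $[-4,4]^2$.

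On the unit circle, within distance $\pi/m$ of $\xi_0$, $\psi$ is constant while $\cos2m\varphi$ takes both values $\pm1$. So $|U|\ge1$ at some point of that circle. It follows that $\|\mathcal Du'\|_1\ge1/C$, and hence $\|\mathcal Du'\|_\infty\ge m^{-1-\epsilon}/C$. Normalize $u'$ and translate it into $\mathcal S$. △

*Proof of Proposition 2—Control of the Edges:* Write $z=\|g_S\|$ and $G=\|g_{S^c}\|_1$. We first work with the frequencies of Section III, using the golfing scheme of Gross [12], [6], and then pass to the standard detector.

*Golfing.* Put $\varepsilon=[C_4\sqrt s(1+\log s)]^{-1}$, with $C_4$ large, and $K=\lceil\log_2(1/\varepsilon)\rceil$. Choose a rule and $b\le CV(s(1+\log s)^2)$ such that $\varepsilon_b\le\varepsilon$. The available views contain one batch of size $b\lceil L\rceil$ and $K-1$ further batches of size $b$. Let $\mathcal A_0$ sample all their frequencies. Their number is $N_0\le s^2(\log M)^C\le M^3$.

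For $v$ supported in $S$, define the random seminorm

$$[v]=\sup_{u\ne0}\frac{|\langle v,g\rangle|}{\|\mathcal A_0u\|+G+z}.$$

Fix $v_0=v$, and let $v_l=(v_{l-1}-Q_lv_{l-1})_S$. The vector $\sum_{l\le K}Q_lv_{l-1}$ equals $v-v_K$ on $S$, and equals $\sum_l(Q_lv_{l-1}-v_{l-1})$ off $S$. Hence

$$[v]\le\sum_l\Gamma_l(v_{l-1})+\sum_l\|Q_lv_{l-1}-v_{l-1}\|_\infty+\|v_K\|.$$

For the first batch, the constant of Lemma 2 is at most $\varepsilon L^{-k/2}$. Since $\varepsilon\sqrt s\le1/2$, inequality (7) gives $\operatorname{rms}\|v_l\|\le2^{-l}L^{-k/2}\|v\|$ for $l\ge1$. Using (10), and (8) with $\sigma=0$, we obtain

$$\operatorname{rms}\,[v]\le5\varepsilon\|v\|. \tag{16}$$

*All thresholds at once.* For the coordinate vectors $\mathbb 1_e$, (16) shows that $(\sum_{e\in S}[\mathbb 1_e]^2)^{1/2}$ has rms at most $5\varepsilon\sqrt s$.

Next order $S$ by decreasing $|t_e^\circ|$ and cut $v^0$ into dyadic blocks, as in the Rademacher–Menshov argument. Each $v^\theta$ is a sum of at most one block of each length. For a given length, (16) bounds the rms of the largest block seminorm by $5\varepsilon\sqrt s$. So $\operatorname{rms}\max_\theta[v^\theta]\le5\varepsilon\sqrt s(1+\log_2s)$.

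Let $Y$ be the left side of (12). For $C_4$ large, Chebyshev's inequality gives, with probability at least $3/4$,

$$Y\le(\|\mathcal A_0u\|+G+z)/800\qquad\text{for all }u. \tag{17}$$

*The standard detector.* We claim that, for $\xi\in\mathbb K$ on any of the views,

$$|\hat u(\xi)|\le(C\log M)^{d/2}\|\mathcal Au\|+M^{-4}\|u\|_1. \tag{18}$$

Parametrize the view by

$$\xi(\zeta)=\zeta-\frac{|\zeta|^2}{\kappa+\sqrt{\kappa^2-|\zeta|^2}}\,\omega,\qquad\zeta\in\omega^\perp,$$

with $\xi(\zeta)=\zeta$ if $\kappa=\infty$. The given point has a parameter $\zeta_0$ with $|\zeta_0|^2\le3\kappa^2/4$. So $\xi(\zeta)$ extends holomorphically, with bounded derivative, to a neighborhood of $\zeta_0$ of fixed size, uniformly in $\kappa$. With $r=\lceil5\log M\rceil$, it follows that $|\hat u(\xi(\zeta))|\le e^{Cr}\|u\|_1$ for complex $\zeta$ with $\|\zeta-\zeta_0\|_\infty\le2r/n$.

Interpolate at $\zeta_0$ with $r$ grid nodes on either side in each coordinate. All these nodes are recorded, since $n\ge C$. By Cauchy's estimate and the Lagrange remainder, the error in one coordinate is at most

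$$e^{Cr}\|u\|_1\,(n/r)^{2r}\,\big(r/(C_1n)\big)^{2r}\le e^{-r}\|u\|_1$$

for $C_1$ large.

The Lagrange weights have modulus at most one. Indeed, by symmetry we may take the nodes $1-r,\dots,r$ and a point of $[0,1/2]$. Each numerator is then at most $r!(r-1)!$, and each denominator $(r-1+i)!(r-i)!$ is at least that. The tensor interpolant is thus at most $(2r)^{d/2}\|\mathcal Au\|$, and its error is at most $d(2r)^de^{-r}\|u\|_1$. This proves (18).

Since $\|u\|_1\le n\|g\|_1\le M^2(G+z)$, inequality (18) gives $\|\mathcal A_0u\|\le\gamma\|\mathcal Au\|+G+z$. Substituting this in (17) and using $z\le Y$ yields (12). △

*Proof of Theorem 4—Recovery by Descent:* For an object $x$, put $u=x-x^\circ$, $g=\mathcal Du$ and $w=\|\mathcal Au\|$. Define $z$, $G$ and $Y$ as in the preceding proof.

*Part 1.* Here $w\le2\eta$. Minimality gives $G\le-\langle v^0,g\rangle\le Y$. By (12), $Y\le2\gamma\eta/199$, and so $\|g\|\le z+G\le\gamma\eta$.

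*Part 2.* We confine the descent to a neighborhood of the true object, as is done for concave penalties in sparse regression [13], [20]. Fix $(a,c)$ in the schedule, and write $r=r_c$ and $q=q_c$. Put

$$R=\max\{r,h/2\},\qquad\epsilon=\frac h{100\,r_{c_0}},\qquad\mathcal N=w^2+\sum_{e\notin S}\phi_c(g_e).$$

Then $R\le r_{c_0}$, $\epsilon\le0.01$, $\delta\le\epsilon/200$ and $T\le h/4$. We claim that $\mathcal N\le\epsilon\alpha$ implies

$$|\mathcal E_{a,c}(x)-\mathcal E_{a,c}(x^\circ)-\mathcal N|\le\mathcal N/2+7\delta\alpha, \tag{19}$$

$$\langle\nabla\mathcal E_{a,c}(x),u\rangle\ge\mathcal N/4-7\delta\alpha. \tag{20}$$

*Transitions off $S$.* By concavity, $\phi_c(t)\ge\alpha t/r$ on $[q,r]$. So each $e\notin S$ satisfies $|g_e|<q$ or $q\le|g_e|\le\epsilon r$. In either case,

$$|g_e|\le\frac R\alpha\phi_c(g_e)+\frac{T^2}{4R},\qquad g_e\phi_c'(g_e)\ge\tfrac34\phi_c(g_e). \tag{21}$$

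In the first case this follows from $\phi_c(t)=\alpha t^2/T^2$. In the second it follows from the concavity bound and from $|\phi_c'(g_e)|\ge0.99\max\phi_c'$.

Put $\mu=\mathcal N/\alpha+\delta\le2\epsilon$. Summing (21) gives $G\le R\mu$. Also $\gamma w/R\le2\gamma w/h\le w^2/\alpha+\gamma^2\alpha/h^2\le\mu$. By (12),

$$z\le Y\le R\mu/100\le h/2. \tag{22}$$

*Transitions on $S$, and the auxiliary term.* By (22), the transitions on $S$ have modulus at least $h/2$ on the whole segment from $x^\circ$ to $x$. If $r\le h/2$, then $a=0$ and these transitions stay where $\phi_c$ is constant, so they contribute nothing to (19) or (20).

Suppose instead that $r>h/2$. Then $R=r$ and $q\le r/2$, so $c=2\alpha/[r(r-q)]\le4\alpha/r^2$. Let $\psi(t)=\phi_c(t)+at^2$. Recall that $a\le c$, and that $|t_e^\circ|\le r$ if $a\ne0$. As a vector,

$$\psi'(t^\circ)=c\int_0^r(v^0-v^\theta)\,d\theta+2a\int_0^rv^\theta\,d\theta .$$

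Therefore $|\langle\psi'(t^\circ),g\rangle|\le4crY\le0.16\,\alpha\mu$.

On $|t|\ge h/2$, we have $|\psi''|\le2c$ almost everywhere. The Taylor remainders on $S$ and the auxiliary terms off $S$ thus contribute at most $2c(z^2+G^2)\le0.17\,\alpha\mu$ in modulus, both to the energy difference and to the derivative along $u$. In total, these terms contribute at most $\alpha\mu/3$.

*Data term.* It contributes $w^2$ to the energy difference and $2w^2$ to the derivative, each up to an error of at most $2w\eta\le\mathcal N/6+6\delta\alpha$. Together with (21), these estimates prove (19) and (20).

*Induction.* By (19), on the surface $\mathcal N=\epsilon\alpha$ the energy exceeds its value at $x^\circ$ by at least $93\,\delta\alpha$. By (20), a stationary point with $\mathcal N\le\epsilon\alpha$ has $\mathcal N\le28\,\delta\alpha$.

At the first stage, convexity implies that the energy on the segment from $x^\circ$ to $x^{(0)}$ is at most its value at $x^\circ$. The segment cannot meet the surface, so $\mathcal N(x^{(0)})\le28\,\delta\alpha$.

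Suppose this bound holds at stage $i$. By (13), $\phi_{c_{i+1}}\le2\phi_{c_i}$, so the next descent starts with $\mathcal N\le56\,\delta\alpha$. By (19), its starting energy exceeds that of $x^\circ$ by at most $91\,\delta\alpha$. The path cannot reach the surface, and the bound holds at stage $i+1$.

*Conclusion.* When $c\ge\lambda^2$, we have $r\le\sqrt3\,T\le h/2$ and $\phi_c(q)\ge\alpha/3>28\,\delta\alpha$. Thus every transition off $S$ has modulus less than $q$. By (22), every transition on $S$ has modulus at least $h/2\ge r$. Finally, $R=h/2$ and $\mu\le29\,\delta$, so $\|g\|\le z+G\le15\,\delta h$. △
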